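\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vm}{V_{\mathrm{max}}}
\newcommand{\Rb}{\bar{R}_{\mathrm{MASS}}}

\begin{document}

\title{Backward Charging: A Short Regret Analysis of Mobility-Aware Sensor Scheduling for Cooperative Perception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cooperative perception lets an automated vehicle see past obstacles by using the sensors of a neighbor.
Which neighbor helps most changes as the traffic moves, and has to be learned online.
Jia, Mao, Sun, Zhou and Niu introduced the mobility-aware sensor scheduling (MASS) algorithm for this task.
Their main theorem bounds its expected average regret by $O(\sigma^2\log^3(1/\sigma))$ for two candidates whose gains are reflected Gaussian random walks with step variance $\sigma^2$.
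In this paper, we give a short, self-contained proof of that theorem and of its version with arriving and departing candidates.
The regret of each decision is charged to the idle period that ends with it.
One comparison of two indices then replaces the leader-based decomposition and the case analysis of the original proof.
The argument has explicit constants and applies unchanged to any number of fixed candidates.
Finally, one further counting step proves the conjecture of Jia et al.\ on dynamic candidate sets of arbitrary size.
\end{abstract}

\begin{IEEEkeywords}
Cooperative perception, sensor scheduling, restless multi-armed bandit, regret analysis.
\end{IEEEkeywords}

\section{Introduction}
An automated vehicle cannot detect what its own sensors do not see.
\emph{Cooperative perception} (CP) fills these blind zones with data from nearby \emph{cooperative vehicles} (CoVs).
If the bandwidth allows only one CoV to transmit at a time, the receiver must choose one, and it learns the usefulness of that CoV alone.
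Meanwhile, the usefulness of all the others keeps drifting.
The choice is thus a restless multi-armed bandit (RMAB) problem.

The MASS algorithm of Jia et al.~\cite{mass} uses a very simple rule.
It adds to the last observed gain of each CoV a bonus proportional to the square root of its idle time, and selects the largest sum.
For two fixed candidates with volatility $\sigma$, the expected average regret is $O(\sigma^2\log^3(1/\sigma))$ \cite[Theorem~1]{mass}.
If candidates arrive at rate $\lambda$ and at most two are present at once, the bound grows by $2\lambda$ \cite[Theorem~2]{mass}.

The existing analysis is much less simple than the rule.
It spreads the regret of a decision over the idle period that \emph{follows} the decision.
To control the length of that period, it tracks an auxiliary CoV, the leader, through a case analysis of consecutive decisions.
This case analysis is specific to two candidates, and the general bound was left open \cite[Conjecture~1]{mass}.

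We use the idle period that \emph{precedes} the decision.
Its length appears in the index of the chosen CoV, so nothing about the future behavior of the algorithm has to be proved.
The paper makes three contributions:
\begin{enumerate}
\item We prove both theorems of \cite{mass} for the unmodified algorithm, with the same parameter, trip length and additive term $2\lambda$. The ingredients are a Gaussian tail bound, one comparison of indices, and one elementary integral.
\item The same proof covers any number of fixed candidates and a range of parameters. At the lower end of this range, $\log^3(1/\sigma)$ improves to $\log^2(1/\sigma)$.
\item With a separate counting argument, which the first two results do not need, we prove \cite[Conjecture~1]{mass}.
\end{enumerate}

Section~\ref{sect:related} reviews earlier work.
Sections~\ref{sect:model} and~\ref{sect:algorithm} recall the problem and the algorithm.
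Section~\ref{sect:performance} states the results, whose proofs are in the appendices, and Section~\ref{sect:conclusion} concludes.

\section{Related Work}\label{sect:related}
\subsection{Learning-Based Scheduling of CP}
A bandit approach to choosing a CoV was proposed in \cite{icc} for quasi-stationary gains.
MASS \cite{mass} handles gains that drift, and C-MASS \cite{cmass} extends the design to several simultaneous transmitters.
We know of no proof of the MASS regret bounds other than the one in \cite{mass}, and of no earlier resolution of the conjecture.

\subsection{Regret Analysis with Drifting Rewards}
\textbf{Leader-based analyses}.
The reflected random walk model is due to Slivkins and Upfal \cite{restless}.
For a moderate number $k$ of arms, they prove a lower bound of order $k\sigma^2$ on the average regret.
They match it up to logarithmic factors with a different policy, which alternates between a leader and a queue of activated arms.
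Chen et al.~\cite{ar2} analyze an alternating policy for autoregressive rewards, distributing each loss over the subsequent rounds.

The closest analysis is that of \cite{mass}, which builds on \cite{restless}.
It splits the regret at the gain of the leader, the CoV whose last observation is largest.
After a concentration lemma, it establishes four properties of the leader and the optimal CoV, and then three estimates on idle times and gaps.
It ends by averaging over the conditional law of the gap, separately for optimal and suboptimal CoVs.
Our proof needs neither the split, nor these seven statements, nor any conditioning on which CoV is optimal.

\textbf{Borrowed ideas}.
From this line of work we keep three ideas: a high-probability square-root bound on the drift, the spreading of regret over idle slots, and the integration of a reciprocal gap against the uniform law.
Reciprocals of time-varying gaps also appear in the bounds of \cite{slow}, for another model and algorithm.
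That an optimistic decision loses at most the width of its own confidence interval is the standard upper confidence bound argument \cite{ucb,foster}.
The symmetry argument in Appendix~\ref{app:general} is the one behind min-wise hashing \cite{broder}.
What we add is the backward charge, which combines these ideas without a leader, and its extension to changing candidate sets.
No result of the cited papers is assumed in our proofs.

\section{System Model and Problem Formulation}\label{sect:model}
We recall the part of the model of \cite{mass} that enters the theorems.
A trip consists of slots $t=1,\dots,T$.
In slot $t$, the ego vehicle has a set $\V_t$ of at most $\Vm$ candidate CoVs, and CoV $i$ has a normalized perception gain $G_i(t)\in[0,1]$.
The ego vehicle schedules some $a_t\in\V_t$ and observes only $G_{a_t}(t)$.
The regret in slot $t$ is
\begin{align}
r_t=\max_{j\in\V_t}G_j(t)-G_{a_t}(t)\in[0,1],
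\end{align}
with $r_t=0$ if there is no candidate.
The quantity to be bounded is the expected average learning regret
\begin{align}
\bar R=\frac1T\,\E\sum_{t=1}^T r_t .
\end{align}
The number of arrivals and the arrival rate are
\begin{align}
N=\sum_{t=2}^T|\V_t\setminus\V_{t-1}|,\qquad \lambda=\frac{\E[N]}{T}.
\end{align}

\section{The MASS Algorithm}\label{sect:algorithm}
Let $\tau_i(t)$ be the last slot before $t$ in which CoV $i$ was scheduled.
When such a slot exists, the \emph{index} of CoV $i$ is
\begin{align}\label{eq:index}
U_i(t)=G_i(\tau_i(t))+\beta\sqrt{t-\tau_i(t)},
\end{align}
where $\beta>0$ is a parameter.
Algorithm~\ref{alg:mass} is MASS, written for normalized gains.
Our results hold for every way of breaking ties.

\begin{algorithm}[t]
\caption{MASS \cite{mass}, with parameter $\beta$}\label{alg:mass}
\begin{algorithmic}[1]
\FOR{each $t=1,\dots,T$ with $\V_t\neq\emptyset$}
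\IF{$\V_t$ contains a CoV that was never scheduled}
\STATE Let $a_t$ be such a CoV.
\ELSE
\STATE Let $a_t$ maximize $U_i(t)$ over $i\in\V_t$.
\ENDIF
\STATE Schedule $a_t$ and record $t$ and $G_{a_t}(t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{sect:performance}
We first fix the stochastic model, then treat a fixed candidate set, and then let the set change.

\subsection{Assumptions}
As in \cite{mass}, the gains of different CoVs are independent reflected Gaussian random walks:
\begin{align}\label{eq:walk}
G_i(t+1)=f\big(G_i(t)+X_i(t)\big).
\end{align}
Here $G_i(0)$ is uniform on $[0,1]$, the steps $X_i(t)\sim\mathcal N(0,\sigma^2)$ are independent of each other and of the initial states, and $f(x)$ is the distance from $x$ to the nearest even integer.

The sequence of candidate sets is independent of the gains.
This is implicit in \cite{mass}, where the uniform law of the gains is applied between consecutive arrivals.
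In the proofs we condition on this sequence and treat it as deterministic.
The resulting bounds are affine in $N$, so averaging them replaces $N/T$ by $\lambda$.

Logarithms are natural, and asymptotic notation refers to small $\sigma$.
Throughout, we assume
\begin{align}\label{eq:beta}
0<\sigma\le\tfrac12,\qquad \beta\ge\sigma\sqrt{8\log(1/\sigma)},
\end{align}
and we express the bounds through
\begin{align}\label{eq:rho}
\rho=20\beta^2\log(1+1/\beta)+\sigma^2 .
\end{align}
Condition \eqref{eq:beta} gives $\beta\ge\sigma$, and so $\log(1+1/\beta)\le2\log(1/\sigma)$.
The parameter in the theorems of \cite{mass} satisfies \eqref{eq:beta}, and
\begin{align}\label{eq:order}
\beta=15\sigma\log\sigma^{-1}\ \Longrightarrow\ \rho=O\big(\sigma^2\log^3(1/\sigma)\big).
\end{align}

\subsection{Bounds on Fixed Candidate CoVs}
The two lemmas below hold for arbitrary candidate sets.
Let $E_t$ be the event that
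\begin{align}\label{eq:good}
|G_j(t)-G_j(s)|\le\beta\sqrt{t-s}\quad\forall j\in\V_t,\ 1\le s\le t .
\end{align}

\begin{lemma}\label{lem:drift}
Each $G_i(t)$ is uniform on $[0,1]$, and $P(\bar E_t)\le|\V_t|\,\sigma^2$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:drift}.
\end{proof}

We compare each CoV with its best rival. Define
\begin{align}
M_i(s,t)=\max_{j\in\V_t\setminus\{i\}}G_j(s),
\end{align}
with $\max\emptyset=0$.
This quantity does not involve the algorithm, and it is independent of $G_i(s)$.
If $a_t$ was scheduled before slot $t$, we call
\begin{align}
J_t=\{\tau_{a_t}(t)+1,\dots,t\}
\end{align}
the \emph{wait} ending at $t$.
Different waits of the same CoV are disjoint.
The next lemma is the only place where the scheduling rule is used.

\begin{lemma}\label{lem:wait}
Suppose that $E_t$ holds, that $r_t>0$, and that $i=a_t$ was scheduled before slot $t$. With $n=|J_t|$,
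\begin{align}
r_t&\le2\beta\sqrt n, \label{eq:loss}\\
|G_i(s)-M_i(s,t)|&\le4\beta\sqrt n\quad\forall s\in J_t. \label{eq:gap}
\end{align}
\end{lemma}
\begin{proof}
Given in Appendix~\ref{app:wait}.
\end{proof}

By \eqref{eq:loss}, a wait of length $n$ costs at most $2\beta/\sqrt n$ per slot, so long waits are cheap.
By \eqref{eq:gap}, a short wait has a cost only if the CoV is nearly tied with its best rival, which is rare.
Together these give the main theorem.

\begin{theorem}[Fixed Candidates]\label{thm:fixed}
If $\V_t$ equals the same set of $K$ CoVs throughout an interval $I$ of slots, then MASS satisfies
\begin{align}\label{eq:fixed}
\E\sum_{t\in I}r_t\le K\rho\,|I|+K .
\end{align}
In particular, with two fixed candidates, $\beta=15\sigma\log\sigma^{-1}$ and $T\ge\Omega(\sigma^{-2})$,
\begin{align}
\Rb\le2\rho+\frac2T=O\big(\sigma^2\log^3(1/\sigma)\big).
\end{align}
\end{theorem}
\begin{proof}
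Given in Appendix~\ref{app:fixed}.
\end{proof}

\begin{remark}
The second statement is \cite[Theorem~1]{mass}.
The lemmas of \cite{mass} are written for the bonus coefficient $15\sigma\sqrt{\log(1/\sigma)}$, which differs from the one in its theorems.
Condition \eqref{eq:beta} covers that value too.
For it, as for the smallest $\beta$ allowed by \eqref{eq:beta}, we get $\rho=O(\sigma^2\log^2(1/\sigma))$.
\end{remark}

\subsection{Bounds on Dynamic Candidate CoVs}
Inequality \eqref{eq:fixed} places no condition on the slots before $I$.
It can therefore be summed over intervals, which yields \cite[Theorem~2]{mass}.

\begin{theorem}[Dynamic Candidates]\label{thm:dynamic}
If $|\V_t|\le2$ for all $t$, then $\Rb\le2\rho+2\lambda+2/T$.
In particular, for $\beta=15\sigma\log\sigma^{-1}$ and $T\ge\Omega(\sigma^{-2})$,
\begin{align}
\Rb\le O\big(\sigma^2\log^3(1/\sigma)\big)+2\lambda .
\end{align}
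\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:dynamic}.
\end{proof}

For larger sets, restarting the analysis at every change would cost order $\Vm\lambda$, whereas the conjectured term is $2\lambda$.
However, one arrival or departure among $k$ candidates changes the best rival of a given CoV only with probability about $1/k$.
This cancels the extra factor and proves \cite[Conjecture~1]{mass}.

\begin{theorem}[Any Number of Dynamic Candidates]\label{thm:general}
If $|\V_t|\le\Vm$ for all $t$, then $\Rb\le\Vm\rho+2\lambda+2\Vm/T$.
In particular, for $\beta=15\sigma\log\sigma^{-1}$ and $T\ge\Omega(\sigma^{-2})$,
\begin{align}
\Rb\le O\big(\Vm\sigma^2\log^3(1/\sigma)\big)+2\lambda ,
\end{align}
where the implied constant does not depend on $\Vm$ or $\lambda$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:general}.
\end{proof}

In both theorems, $2\lambda$ is absorbed into the first term when $\lambda$ is at most of that order.
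This gives the remaining assertions of the corresponding statements in \cite{mass}.

\section{Conclusion}\label{sect:conclusion}
We have shown that the regret bounds of MASS follow directly from optimism once each loss is charged to the wait that precedes it.
The proof needs no leader and no analysis of the order in which CoVs are scheduled.
For this reason it does not depend on the number of candidates, and it extends to the conjectured bound for general dynamic sets.
A natural next question is whether the same charge can be used when several CoVs are scheduled together, as in \cite{cmass}.

\appendices

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}
Let $W$ be an unreflected random walk with $\mathcal N(0,\sigma^2)$ steps, started uniformly on $[0,2)$.
The function $f$ is even and $2$-periodic, and $w\equiv\pm f(w)\pmod 2$.
Hence $f(w+X)$ and $f(f(w)+X)$ have the same law for a centered Gaussian $X$, and the process $f(W)$ has the law of $G_i$.
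Since $W(t)$ is uniform modulo $2$, $G_i(t)$ is uniform on $[0,1]$.

As $f$ is $1$-Lipschitz, the Gaussian tail bound and \eqref{eq:beta} give
\begin{align*}
P\big(|G_i(t)-G_i(t-n)|>\beta\sqrt n\big)\le2e^{-\beta^2/(2\sigma^2)}\le2\sigma^4 .
\end{align*}
Gains lie in $[0,1]$, so only lags $1\le n<\beta^{-2}$ can violate \eqref{eq:good}.
A union bound gives $P(\bar E_t)\le2|\V_t|\sigma^4/\beta^2\le|\V_t|\sigma^2$.

\section{Proof of Lemma \ref{lem:wait}}\label{app:wait}
Since $i$ was scheduled before, it was chosen in Line~5 of Algorithm~\ref{alg:mass}.
Let $j$ be an optimal CoV in slot $t$.
By \eqref{eq:index} and \eqref{eq:good},
\begin{align*}
G_j(t)\le U_j(t)\le U_i(t)\le G_i(t)+2\beta\sqrt n ,
\end{align*}
which is \eqref{eq:loss}.
Since $r_t>0$, we have $M_i(t,t)-G_i(t)=r_t$.
Passing from slot $t$ to a slot $s\in J_t$ changes the gain of each CoV in $\V_t$, and hence any maximum of these gains, by at most $\beta\sqrt n$.
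So $|G_i(s)-M_i(s,t)|\le r_t+2\beta\sqrt n\le4\beta\sqrt n$.

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
Let $\V$ be the candidate set on $I$.
For $s,t\in I$, the gap $D_i(s)=|G_i(s)-M_i(s,t)|$ does not depend on $t$.

Set aside the first slot of $I$ in which each CoV is scheduled, and all slots in which $E_t$ fails.
By Lemma~\ref{lem:drift}, their expected total regret is at most $K+K\sigma^2|I|$.

Take any other $t\in I$ with $r_t>0$, and put $i=a_t$ and $n=|J_t|$.
Then $J_t\subseteq I$, and \eqref{eq:gap} gives $\beta+D_i(s)\le5\beta\sqrt n$ on $J_t$.
By \eqref{eq:loss},
\begin{align*}
r_t\le\sum_{s\in J_t}\frac{2\beta}{\sqrt n}\le\sum_{s\in J_t}\frac{10\beta^2}{\beta+D_i(s)} .
\end{align*}
The waits of each CoV are disjoint.
On every sample path, the total regret of these slots is therefore at most
\begin{align*}
\sum_{i\in\V}\sum_{s\in I}\frac{10\beta^2}{\beta+D_i(s)} .
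\end{align*}
Since $G_i(s)$ is uniform and independent of the other gains, $D_i(s)$ has density at most $2$ on $[0,1]$.
Each of the $K|I|$ terms thus has expectation at most
\begin{align*}
\int_0^1\frac{20\beta^2}{\beta+x}\,dx=20\beta^2\log(1+1/\beta).
\end{align*}
Adding the slots set aside proves \eqref{eq:fixed}.
For the second statement, take $I=\{1,\dots,T\}$ and $K=2$, and use \eqref{eq:order} and $1/T=O(\sigma^2)$.

\section{Proof of Theorem \ref{thm:dynamic}}\label{app:dynamic}
Slots with $|\V_t|\le1$ have no regret.
Partition the other slots into maximal intervals on which $\V_t$ is constant.
Each interval begins at slot $1$ or with an arrival, so there are at most $N+1$ of them.
Summing \eqref{eq:fixed} with $K=2$ bounds the expected total regret by $2\rho T+2(N+1)$.
Now divide by $T$ and use \eqref{eq:order}.

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
Write $K=\Vm$.
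If $\beta\ge1/4$, then $\rho\ge20\beta^2/(1+\beta)\ge1$ and the bound is trivial.
So assume $\beta<1/4$.

\textbf{Charges:}
A \emph{visit} of a CoV is a maximal interval of slots in which it is a candidate.
There are at most $N+K$ visits in total.
Set aside the first slot of each visit in which the visiting CoV is scheduled, and all slots in which $E_t$ fails.
By Lemma~\ref{lem:drift}, their expected total regret is at most
\begin{align}\label{eq:aside}
N+K+K\sigma^2T .
\end{align}
For every other slot $t$ with $r_t>0$, Lemma~\ref{lem:wait} applies, and $i=a_t$ is a candidate throughout $J_t$.
Put $c_i(s)=2\beta/\sqrt{|J_t|}$ for $s\in J_t$.
This is well defined because the waits of $i$ are disjoint.
Let all other $c_i(s)$ be zero.
Then $0\le c_i(s)\le2\beta$, and by \eqref{eq:loss} the regret not set aside is at most
\begin{align*}
C=\sum_{s=1}^T\sum_{i\in\V_s}c_i(s).
\end{align*}

\textbf{Tail of one charge:}
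Fix $y>0$ and let $m=4\beta^2/y^2$.
For $i\in\V_s$, let $S_i(s)$ be the set of distinct values of $M_i(s,t)$ over the slots $t\le T$ such that
\begin{align*}
s\le t\le s+m,\qquad i\in\V_s\cap\dots\cap\V_t .
\end{align*}
Suppose $c_i(s)>y$.
Then the wait $J_t$ that defines $c_i(s)$ has length less than $m$, so $M_i(s,t)\in S_i(s)$.
By \eqref{eq:gap}, $G_i(s)$ lies within $4\beta\sqrt m=8\beta^2/y$ of this value.
The set $S_i(s)$ is independent of the uniform variable $G_i(s)$, so
\begin{align}\label{eq:tail}
P\big(c_i(s)>y\big)\le\frac{16\beta^2}{y}\,\E|S_i(s)| .
\end{align}

\textbf{Number of best rivals:}
The size $|S_i(s)|$ is at most one plus the number of slots $t\in(s,s+m]$, $t\le T$, for which
\begin{align}\label{eq:change}
i\in\V_{t-1}\cap\V_t\quad\text{and}\quad M_i(s,t-1)\ne M_i(s,t).
\end{align}
Let $k_t=|\V_{t-1}\cap\V_t|$, and let $d_t$ be the size of the symmetric difference of $\V_{t-1}$ and $\V_t$.
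There are $N$ arrivals and at most $N+K$ departures, so $\sum_{t=2}^T d_t\le2N+K$.

Event \eqref{eq:change} is impossible if $d_t=0$.
Otherwise, fix $i\in\V_{t-1}\cap\V_t$.
The set $(\V_{t-1}\cup\V_t)\setminus\{i\}$ has $k_t-1+d_t\ge k_t$ members.
Their gains in slot $s$ are independent and uniform, so each member is equally likely to have the largest one.
The two maxima in \eqref{eq:change} can differ only if that member belongs to the symmetric difference, which has probability at most $d_t/k_t$.
Hence, for given $s$ and $t$, the probabilities of \eqref{eq:change} sum over $i$ to at most $d_t$.
Each $t$ lies in $(s,s+m]$ for at most $m$ integers $s$, and therefore
\begin{align}\label{eq:count}
\sum_{s=1}^T\sum_{i\in\V_s}\E|S_i(s)|\le KT+\frac{4\beta^2}{y^2}(2N+K).
\end{align}

\textbf{Integration:}
We have $\E[c_i(s)]=\int_0^{2\beta}P(c_i(s)>y)\,dy$.
Bound the probability by $1$ for $y\le8\beta^2$, and use \eqref{eq:tail} and \eqref{eq:count} for larger $y$:
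\begin{align*}
\E[C]&\le8\beta^2KT+\int_{8\beta^2}^{2\beta}\frac{16\beta^2KT}{y}\,dy\\
&\quad+\int_{8\beta^2}^{\infty}\frac{64\beta^4(2N+K)}{y^3}\,dy\\
&=\beta^2KT\Big(8+16\log\frac1{4\beta}\Big)+N+\frac K2\\
&\le16\beta^2KT\log(1/\beta)+N+\frac K2 .
\end{align*}
Adding \eqref{eq:aside} bounds the expected total regret by $K\rho T+2N+2K$.
Dividing by $T$ and using \eqref{eq:order} completes the proof.

\begin{thebibliography}{9}

\bibitem{mass}
Y.~Jia, R.~Mao, Y.~Sun, S.~Zhou, and Z.~Niu, ``MASS: Mobility-aware sensor scheduling of cooperative perception for connected automated driving,'' arXiv:2302.13029, 2023.

\bibitem{icc}
Y.~Jia, R.~Mao, Y.~Sun, S.~Zhou, and Z.~Niu, ``Online V2X scheduling for raw-level cooperative perception,'' in \emph{Proc. IEEE ICC}, 2022, arXiv:2202.06085.

\bibitem{cmass}
Y.~Jia, Y.~Sun, R.~Mao, Z.~Nan, S.~Zhou, and Z.~Niu, ``C-MASS: Combinatorial mobility-aware sensor scheduling for collaborative perception with second-order topology approximation,'' arXiv:2407.00412, 2024.

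\bibitem{restless}
A.~Slivkins and E.~Upfal, ``Adapting to a changing environment: The Brownian restless bandits,'' in \emph{Proc. 21st Conference on Learning Theory (COLT)}, 2008.

\bibitem{ar2}
Q.~Chen, N.~Golrezaei, and D.~Bouneffouf, ``Non-stationary bandits with auto-regressive temporal dependency,'' in \emph{Advances in Neural Information Processing Systems}, 2023, arXiv:2210.16386.

\bibitem{slow}
R.~Krishnamurthy and A.~Gopalan, ``On slowly-varying non-stationary bandits,'' arXiv:2110.12916, 2021.

\bibitem{ucb}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.

\bibitem{foster}
D.~J. Foster and A.~Rakhlin, ``Foundations of reinforcement learning and interactive decision making,'' arXiv:2312.16730, 2023.

\bibitem{broder}
A.~Z. Broder, ``On the resemblance and containment of documents,'' in \emph{Proc. Compression and Complexity of Sequences}, 1997, pp.~21--29.

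\end{thebibliography}

\end{document}
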